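# Dynamic Stochastic Synapses as Addressable Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

All synapses on one axon receive the same spikes, and so network models of short-term plasticity usually give them one common state. In the stochastic model of Maass and Zador, however, a synapse is depleted only by its own random releases. We study the consequences for clocked networks of threshold neurons in which reliable static synapses are available for control.

We prove that synapses with identical parameters on a common axon can be read and written individually. A constant number of neurons then suffices to evaluate any Boolean circuit of size $s$ in polynomial time and with small error probability. This uses polynomially many synapses, polynomially bounded weights, and recovery time constants $O(\log s)$. We also show that the capacity of $N$ neurons with $S$ dynamic synapses and recovery time constant $\tau$ is $\frac12\log_2(\tau/\ln S)+O(1)$ bits per dynamic synapse. The formula holds when $\tau$ lies between a large multiple of $\ln S$ and a small fraction of $N$, and $N\tau\le S^{1-\gamma}$ for a fixed $\gamma>0$. By contrast, deterministic or release-independent synapses whose memory fades exponentially with time constant $\tau$ store only $O(\tau\log(S\tau))$ bits per *neuron*, assuming polynomially bounded gains and inverse-polynomial threshold noise.

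## 1 Introduction

Network models of short-term plasticity commonly attach the dynamic variables to the presynaptic neuron (see [Cormier et al., 2026] for a recent rigorous treatment). An axon cannot send different spike trains to its different synapses. It therefore seems that presynaptic plasticity adds only a few variables per neuron, and that a working memory on the scale of the number of synapses requires a rule that also sees the postsynaptic side, such as the fast weights of [Ba et al., 2016]. But release is random, and synapses that receive the same spikes do not have the same history.

Several advantages of dynamic synapses are known. [Maass and Zador, 1999] introduce the stochastic model studied here, analyze it for trains of up to three spikes, and prove that it lets one neuron detect bursts, which static synapses do not. They also give a single threshold gate with changing weights that replaces at least $n/\log(n+1)$ static gates. [Maass and Sontag, 2000] prove that networks with deterministic dynamic synapses and a hidden layer approximate all time-invariant filters with fading memory. [Mongillo et al., 2008] propose that short-term plasticity supports working memory, and [Mi et al., 2017] estimate that the number of items held by neural populations grows in proportion to the time constant of depression. Stochastic release has been studied for its effect on information transfer [Rosenbaum et al., 2012] and as a source of randomness for sampling [Neftci et al., 2016]. A fixed number of analog neurons is universal if the neurons have unlimited precision [Siegelmann and Sontag, 1995], but noise destroys this power [Maass and Orponen, 1998].

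These results leave open how much a whole network gains from dynamic stochastic synapses, and whether the randomness contributes to the gain. In this article we answer both questions for clocked threshold networks that combine synapses of the Maass–Zador model with static ones. Random release makes it possible to address the synapses of an axon one at a time. Each of $S$ synapses can then serve as a memory cell for polynomially many steps, provided that the recovery time constant is at least a constant multiple of $\ln S$. A bounded number of neurons can run an arbitrary circuit on this memory. We prove an upper bound, valid for spike trains of any length, that matches the construction to within a constant number of bits per synapse over a wide range of parameters. We also show that under slight threshold noise the usual deterministic models admit no such construction.

Some ingredients have well-known precedents. Information is stored in the phase of an oscillation in the parametron [Goto, 1959] and in the model of [Lisman and Idiart, 1995]. Bursts make unreliable synapses reliable [Lisman, 1997]. One of many identical agents can be singled out by repeated random splitting [Capetanakis, 1979, Prodinger, 1993], and randomness is known to help in steering a population by a common signal [Colcombet et al., 2020, Gimbert et al., 2024]. Our upper bound runs many initial states on common random numbers, as in [Propp and Wilson, 1996]. Section 2 defines the model, section 3 states the results, and the Appendix proves them.

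## 2 A Model for Networks with Dynamic Stochastic Synapses

Time is discrete. We write $x_u(t)=1$ if neuron $u$ fires at time $t$, and $x_u(t)=0$ otherwise. Each synapse $\sigma$ has a fixed weight $w_\sigma$ and an output $r_\sigma(t)$. Input neurons are driven from outside. Any other neuron $v$ fires at time $t+1$ if and only if

$$\sum_{\sigma\text{ ending on }v} w_\sigma r_\sigma(t)\ \ge\ \theta_v+\xi_v(t). \tag{1}$$

The $\xi_v(t)$ are independent random variables, possibly zero, which we call *threshold noise*. Two neurons may be joined by several synapses, corresponding to several release sites.

A *static* synapse from $u$ has output $r(t)=x_u(t)$. A *dynamic* synapse follows [Maass and Zador, 1999]. Its facilitation $C$, depletion $D$ and available resources $V$ are

$$C(t)=C_0+\alpha\sum_{t'<t}x_u(t')e^{-(t-t')/\tau_C},\qquad D(t)=\sum_{t'<t}r(t')e^{-(t-t')/\tau_V},\qquad V(t)=\max(0,V_0-D(t)). \tag{2}$$

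Its output is $r(t)=1$ (a *release*) if

$$x_u(t)=1\quad\text{and}\quad U(t)<1-e^{-C(t)V(t)}, \tag{3}$$

and $r(t)=0$ otherwise. The numbers $U(t)$ are uniform in $[0,1]$ and independent over synapses and times. A network starts at time 0 with a fixed firing pattern and with all synapses at rest.

We fix arbitrary positive values of $C_0,V_0,\alpha,\tau_C$, common to all dynamic synapses. All constants, including those in the $O$-notation, may depend on these four values. In particular, the release probability of a rested synapse may be any fixed number in $(0,1)$. Only the recovery time constant $\tau_V\ge1$ will grow with the size of the problem. With $C_1:=C_0+\alpha\tau_C$ we always have

$$C_0\le C(t)\le C_1,\qquad 0\le D(t)\le V_0+1, \tag{4}$$

the latter because a release requires $D(t)<V_0$.

A network *stores $b$ bits* if there are a time $t_0$ and $2^b$ input sequences, all identical after $t_0$, such that each of them can be identified with probability at least $1/2$ from the firing of all neurons after $t_0$. The decoder may be arbitrary. A network of $N$ neurons with only static synapses stores at most $N+1$ bits.

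The networks that we construct have integer weights and half-integer thresholds. They are therefore unaffected by any threshold noise with $|\xi_v(t)|<1/2$.

## 3 Results

### 3.1 Reading and Writing Individual Synapses

A *memory with $S$ cells, $m$ symbols and access time $\Delta$* accepts one command at each of the times $\Delta,2\Delta,\dots$, written in binary on its input neurons. A command names a cell, and either writes a symbol from $\{0,\dots,m-1\}$ into it or asks for its present symbol. The answer is due before the next command, and commands may depend on earlier answers. All cells initially hold 0.

**Theorem 3.1** *There is a constant $K$ with the following property. Let $n,\mu,S,T\ge1$ and $m\ge2$ be integers with $\mu\le S\le n^2\mu$, let $0<\varepsilon<1$, and put $\ell=\ln(3ST/\varepsilon)$. Assume that $\tau\ge Km^2\ell$.*

*Then there is a network with at most $K(n+\tau)$ neurons and with $S$ dynamic synapses, all with $\tau_V=\tau$, that is a memory with $S$ cells, $m$ symbols and access time at most $Km\mu^K\ell^2\tau$. With probability at least $1-\varepsilon$ it makes no error in the first $T$ steps. At most $\mu$ dynamic synapses join any two neurons, and their weights lie in $\{1,\dots,\mu\}$.*

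Appendices A.1 and A.2 contain the proof.

The mechanism is as follows. An axon fires a periodic sequence of bursts. A synapse that releases in one burst stays depleted until shortly before the same burst of the next period. It therefore locks onto this burst, and the identity of the burst is the stored symbol. If the axon shortens a burst, each synapse locked to it fails with moderate probability, and those that fail lock onto the following burst. Thus a common signal splits a group of identical synapses at random. A postsynaptic neuron reports where its own synapse went, and after logarithmically many splits this synapse is alone and can be moved by itself.

For $\mu=1$ the dynamic synapses form an $n\times n$ array, and even their weights are identical. It follows that a Turing machine with $S$ tape cells and running time $T$ can be simulated, with bounded error and a slowdown of $O(\log^3(ST))$, by $O(\sqrt S+\log T)$ neurons.

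### 3.2 Computing with a Constant Number of Neurons

The neurons in Theorem 3.1 hold addresses and count time. These tasks can also be handed to synapses.

The *size* of a Boolean circuit is its total number of inputs, outputs and gates of fan-in two. A network *evaluates* the circuit if it receives the input bits one at a time, at prescribed intervals, and afterwards emits the output bits in order. A bit is signalled by a spike on one of two neurons.

**Theorem 3.2** *There is a constant $K$ such that every Boolean circuit of size $s\ge2$ is evaluated by a network with at most $K$ neurons, within $s^K$ steps and with error probability at most $1/s$ on each input.*

*The network has at most $s^K$ synapses, with integer weights of absolute value at most $s^K$. All of its dynamic synapses but one have the same recovery time constant $\tau\le K\ln s$, and the remaining one has a smaller time constant.*

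See Appendix A.3 for the proof.

Hence every function with polynomial-size circuits can be computed in polynomial time by a number of neurons that does not depend on the function or on the input length. The data, the address in use, and the timers all reside in unreliable synapses. The synaptic memory outlasts the synaptic time constants by a factor exponential in $\tau$.

### 3.3 The Number of Bits per Synapse

The depletion $D(t)$ is a real number that depends on the entire release history, so counting states gives no upper bound on the memory of a network. The next result bounds it for every architecture and for inputs of any duration.

**Theorem 3.3** *There is a constant $K$ with the following property. Consider a network with $N$ neurons, any static synapses, and $S\ge1$ dynamic synapses with $1\le\tau_V\le\tau$. The weights and the threshold noise are arbitrary. Then for every integer $q\ge1$ the network stores at most*

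$$S\log_2q\ +\ N\tau\,\ln^2(3S\tau)\,e^{K(1+\tau/q^2)}$$

*bits.*

Appendix A.4 proves this by showing that a synapse soon forgets differences in $D$ of order $1/q$, whatever spike train the network chooses in order to preserve them.

Let $\mathrm{Cap}(N,S,\tau)$ be the largest number of bits stored by a network with at most $N$ neurons, any static synapses, and at most $S$ dynamic synapses with $1\le\tau_V\le\tau$.

**Theorem 3.4** *For each $0<\gamma<1$ there is a constant $K$ such that the following holds whenever $\tau\ge1$ and $N\tau\le S^{1-\gamma}$.*

*(a) If $K\ln S\le\tau\le N/K$, then $\mathrm{Cap}(N,S,\tau)\ge S$ and*

$$\left|\frac{\mathrm{Cap}(N,S,\tau)}{S}-\frac12\log_2\frac{\tau}{\ln S}\right|\le K.$$

*(b) If $\tau\le(\ln S)/K$, then $\mathrm{Cap}(N,S,\tau)\le KS^{1-\gamma/2}$.*

We derive this from Theorems 3.1 and 3.3 in Appendix A.5.

There is thus a threshold at recovery times of order $\ln S$. Below it the capacity per synapse tends to zero. Above it each synapse holds at least one bit, and asymptotically each fourfold increase of $\tau$ adds another. Theorem 3.3 with $q=1$, applied to a circuit that copies its input, also shows that the order $\ln s$ of the time constant in Theorem 3.2 cannot be reduced.

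### 3.4 Synapses that Do Not Remember Their Own Releases

Let $\Lambda,\tau\ge1$. A *$(\Lambda,\tau)$-filter synapse* has an efficacy $a(t)\in[0,1]$ that is an arbitrary function of the presynaptic spike train up to time $t$. We require that

$$|a(t)-a'(t)|\le\Lambda e^{-L/\tau} \tag{5}$$

for any two trains that agree at the times $t-L,\dots,t$. Its output is either the number $a(t)$ or an independent random bit with mean $a(t)$.

The deterministic model of [Tsodyks et al., 1998] satisfies (5), with $\tau$ twice its larger time constant and $\Lambda=O(\tau)$. Indeed each of its two variables contracts at every step, and only one of them feeds into the other. Delay lines of length at most $\tau$ also satisfy (5). So does the stochastic model (2)–(3) if $r(t')$ is replaced by $x_u(t')$ in the definition of $D$, so that every spike causes depletion.

[Maass and Zador, 1999] consider the novelty detection function $F_n(\vec x,\vec y)$, which is 1 if and only if $x_i=0$ and $y_i=1$ for some $i\le n$. We present $\vec x$ up to some time $t_0$, and $\vec y$ afterwards.

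**Theorem 3.5** *Consider a network with $N$ neurons, any static synapses, and $S\ge1$ $(\Lambda,\tau)$-filter synapses, which may all be different. Assume that the filter synapses have weights of absolute value at most $\Lambda$, and that the threshold noise has a density bounded by $\Lambda$.*

*Then the network stores $O(N\tau\ln(3\Lambda S\tau))$ bits. If it computes $F_n$ with error probability at most $1/4$, then $N\tau\ln(3\Lambda S\tau)=\Omega(n)$.*

The proof appears in Appendix A.6.

Suppose that $S$ and $\Lambda$ are polynomial in $n$, that $\tau=O(\log n)$, and that the threshold noise is uniform in $(-\frac12,\frac12)$. With filter synapses, $F_n$ then requires $\Omega(n/\log^2n)$ neurons, however much time is allowed. With the synapses of section 2, Theorem 3.2 computes it with $O(1)$ neurons. This gap can be produced by changing a single symbol in (2), namely by letting depletion follow the releases instead of the spikes.

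## 4 Discussion

We have shown that in the Maass–Zador model the working memory of a network can be as large as its number of synapses, although the plasticity is purely presynaptic. Theorems 3.1 and 3.2 put this memory to use, and Theorems 3.3 and 3.4 measure it. By Theorem 3.5, fading-memory dynamics do not provide it, even when they are combined with random transmission. It arises because random failures leave a trace in the individual synapse. The model predicts that under suitable periodic bursting, release sites of one axon can lock onto different bursts for many periods. Averaging over sites would hide this.

The results have several limitations. The control circuits are clocked and use reliable synapses. The constants are large, and so is the exponent in Theorem 3.2. The memory has to be refreshed by continual firing. We do not claim that biological circuits implement these constructions. Nor does Theorem 3.5 exclude every deterministic device: a synapse with a built-in address and a permanent state would not satisfy (5).

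The construction also depends on the regular recovery in (2). Consider instead a site that holds one vesicle, releases it with fixed probability, and receives a refill signal with probability $1/\tau$ per step. Each such signal erases its state, so the argument of Appendix A.6 limits a network of these sites to $O(N\tau\ln(3S))$ bits. The regularity of recovery at single release sites is therefore an experimental question with large computational consequences.

## A Appendix

### A.1 Operations on the Synapses of One Axon

Consider a neuron $u$ whose dynamic synapses have $\tau_V=\tau$. The *recovery time* of one of them is

$$R=\tau\ln\Big(V_0^{-1}\sum_{t'}e^{t'/\tau}\Big),$$

where the sum is over its releases so far ($R=-\infty$ at rest). By (2),

$$V(t)=V_0\max\big(0,\,1-e^{-(t-R)/\tau}\big). \tag{6}$$

So a release at time $t$ requires $t>R$. Put $\beta=1/(1+V_0)$ and $P_0=\tau\ln(1+1/V_0)$. The release replaces $R$ by $R^+=P_0+\tau\ln\big((1-\beta)e^{R/\tau}+\beta e^{t/\tau}\big)$. By convexity of the exponential and $R<t$,

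$$P_0+(1-\beta)R+\beta t\ \le\ R^+\ \le\ P_0+t. \tag{7}$$

**Faults.** Let $B$ be an even integer with $4\le B\le\tau$. A *fault* occurs if spikes arrive at the times $t,t+2,\dots,t+B-2$, where $t\ge R$, and none of them causes a release. Since $1-e^{-y}\ge y/2$ on $[0,1]$, the probability of a fault at a given synapse and a given $t$ is at most

$$\exp\Big(-C_0V_0\sum_{i=0}^{B/2-1}\frac i\tau\Big)\ \le\ \exp\Big(-\frac{C_0V_0B^2}{16\tau}\Big). \tag{8}$$

We analyze *idealized* synapses, which are forced to release on the last spike of what would otherwise be a fault. The real and the idealized network coincide until the first fault. For a fixed spike train, idealized synapses are still independent, and they have the following property.

(L) If $R\le a$ and $u$ fires at every second step throughout $[a,a+B]$, then the synapse releases in this interval.

**Cycles and slots.** Let $m\ge2$, $\ell\ge1$ and $\tau\ge Km^2\ell$. Put

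$$\nu=\lceil1+V_0\rceil,\qquad c_0=\frac{\min(1,\ln(1+1/V_0))}{36\nu^2},\qquad B=2\lfloor c_0\tau/m\rfloor,$$

$$A=6\nu B,\qquad G=6\nu^2B,\qquad M=3m-2.$$

Then

$$\beta A\ge6B,\qquad \beta G\ge A,\qquad G\ge A+2B,\qquad MG+2B\le P_0. \tag{9}$$

If $K$ is large enough, then also $c_0\tau/m\le B\le\tau$ and $B^2\ge16\tau$, and (8) is at most $e^{-\ell}$.

We divide time into *cycles*, whose lengths may vary within $[P_0+3B,P_0+4B]$. Within a cycle, times are measured from its beginning, and $u$ uses either only even or only odd steps. For $1\le j\le M$, *burst $j$* consists of spikes at every second step throughout some interval of length at least $B$ contained in $[jG,jG+2B]$. A *standard cycle* contains these $M$ bursts and no other spikes. The timing of cycles and bursts will always be independent of the random numbers of the synapses of $u$, and we condition on it.

The *phase* $\varphi$ of a synapse is its value of $R$ at the beginning of the cycle, in relative time. The synapse is *in slot $j$* if $jG-A\le\varphi\le jG$.

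**Lemma A.1** *There is a constant $c\in(0,1/2]$ such that the following holds for idealized synapses.*

*(a) A spike train of $O(m)$ cycles takes all synapses from rest into slot 1.*

*Assume now that every synapse is in some slot.*

*(b) In a standard cycle, a synapse in slot $j$ releases exactly once, namely in burst $j$. It remains in slot $j$, with a new phase of at most $jG-B$.*

*(c) ("Move") For any two adjacent slots, in either order, a spike train of $O(1)$ cycles takes all synapses of the first slot into the second.*

*(d) ("Mix") For any two adjacent slots, a spike train of $O(1)$ cycles redistributes their synapses among these two slots. Given the past, the synapses do so independently, and each ends in either slot with probability at least $c$.*

*The trains in (c) and (d) depend only on the two slots, and leave all other synapses in their slots.*

**Proof:** All spikes of a cycle will occur by time $MG+2B\le P_0$. By (7), a synapse with $\varphi\ge0$ therefore releases at most once per cycle. If it releases at time $t$, its phase $\varphi'$ in the next cycle satisfies

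$$(1-\beta)\varphi+\beta t-4B\ \le\ \varphi'\ \le\ t-3B. \tag{10}$$

Suppose that $t\in[jG,jG+2B]$, and write $y=jG-\varphi$ and $y'=jG-\varphi'$. Then (9) and (10) give

$$B\ \le\ y'\ \le\ (1-\beta)y+4B\ \le\ \max(y,A)-2B. \tag{11}$$

(b) A synapse with $0\le y\le G-2B$ cannot release in a burst before burst $j$, and by (L) it releases in burst $j$. Since $A\le G-2B$, (11) proves (b). It also shows that every such synapse is in slot $j$ after $G/(2B)=O(1)$ standard cycles.

(c) To move slot $j$ to slot $j+1$, omit burst $j$ in one cycle. The synapses of slot $j$ then release in burst $j+1$. Apply (11) with $j+1$ in place of $j$. Here $y\le G+A$, so

$$y'\le(1-\beta)(G+A)+4B\le G-2B.$$

After $O(1)$ standard cycles these synapses are in slot $j+1$.

To move slot $j+1$ to slot $j$, let $u$ continue to fire at every second step between bursts $j$ and $j+1$. This firing begins by time $jG+B$ and lasts at least until $(j+1)G+B$. By (L), a synapse with $jG<\varphi\le(j+1)G$ releases at a time in $(\varphi,\varphi+2B]$. Hence $\varphi-4B\le\varphi'\le\varphi-B$. Within $G/B=O(1)$ such cycles its phase enters $(jG-4B,jG]$, which lies in slot $j$. In both moves, the proof of (b) applies to all other synapses and to those that have already arrived.

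(d) First move slot $j+1$ to slot $j$. In the next cycle replace burst $j$ by a *short train* of $\lceil\tau/B\rceil$ spikes, two steps apart, inside $[jG+B,jG+2B]$. Since $\lceil\tau/B\rceil\le2\tau/B\le B/8$, these spikes fit, and they are too few to force a release. At each of them, a synapse of slot $j$ that has not yet released has $B\le t-\varphi\le A+2B$. By (4) and (6) it fails on all of them with probability $e^{-H}$, where

$$C_0V_0/2\ \le\ H\ \le\ 2C_1V_0(6\nu+2).$$

If it releases, it stays in slot $j$ by (11). Otherwise it releases in burst $j+1$, and it reaches slot $j+1$ after $O(1)$ standard cycles, as in (c). Both events have probability at least a constant $c$. Independence holds because the spike train is fixed.

(a) Use cycles that contain only burst 1. By (L), a synapse with $\varphi\le G$ releases at least once in such a cycle. The upper bound in (7), applied to its last release, shows that again $\varphi'\le G$. The first release ever, at a time $t$, sets $R=t-\tau\ln V_0$. So after the first cycle $y=G-\varphi=O(\tau)=O(mB)$. Additional releases only increase $R$, so the upper bound in (11) holds in each later cycle. Hence $0\le y\le A$ after $O(m)$ cycles. ∎

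**Drawing one synapse.** The slots $1,4,\dots,3m-2$ are the *home slots*. Suppose that $u$ has at most $S$ dynamic synapses. At most $\mu$ of them end on a certain neuron $v$, and we call these *visible*. By Lemma A.1(b), watching $v$ during one standard cycle can tell whether a given slot contains a visible synapse. We call this a *probe*.

Let $d=\pm1$, let $z$ and $z+3d$ be home slots, and let the two slots between them be empty. A *draw from $z$* is the following procedure.

1. Move slot $z$ to slot $z+d$.
2. Repeat the following *round* at least $J$ times. Mix the slots $z+d$ and $z+2d$, and probe $z+2d$. If the probe is positive, move $z+d$ back to $z$.
3. Move slot $z+2d$ to slot $z+d$.

We pad all rounds to the same constant number of cycles. Put $J_0=\lceil c^{-1}\ln(2\mu)\rceil$ and $p=c^{J_0}/2$. Note that $1/p$ is bounded by a polynomial in $\mu$.

**Lemma A.2** *Assume that $J\ge J_0$ and that slot $z$ contains a visible synapse. The following holds conditionally on the past.*

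*(a) Except with probability $S^2e^{-c^2J}$, the draw leaves exactly one synapse in slot $z+d$, this synapse is visible, and all others are in their original slots.*

*(b) Each given visible synapse of slot $z$ is, with probability at least $p$, the only visible synapse left in slot $z+d$.*

**Proof:** Call the contents of the slots $z+d$ and $z+2d$ the *pool*. Synapses leave the pool only when a visible one stays, so the pool always contains a visible synapse.

(a) Let $\sigma$ be visible and $\sigma'\ne\sigma$. If both are in the pool at the start of a round, then with probability at least $c^2$ the mix sends $\sigma$ to $z+2d$ and $\sigma'$ to $z+d$. In that case $\sigma'$ leaves. So both remain for $J$ rounds with probability at most $e^{-c^2J}$. Now sum over the pairs.

(b) Consider the spike train that $u$ would emit if the first $J_0$ probes were all positive. Under this fixed train the synapses are independent. The given synapse goes to $z+2d$ in all $J_0$ rounds with probability at least $c^{J_0}$. Each other visible synapse does so with probability at most $(1-c)^{J_0}\le1/(2\mu)$. So with probability at least $p$ the given synapse does so and no other visible one does. On this event all these probes are indeed positive, and the actual train equals the fixed one. The given synapse is then the only visible one in the pool, and it never leaves. ∎

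### A.2 Proof of Theorem 3.1

Take $n$ *row* neurons and $n$ *column* neurons, and label the cells by $S$ distinct triples $(i,j,k)$ with $1\le i,j\le n$ and $1\le k\le\mu$. Cell $(i,j,k)$ is a dynamic synapse of weight $k$ from row $i$ to column $j$. It holds the symbol $a$ by being in the home slot $3a+1$. Lemma A.1(a) initializes all cells to 0.

During a command for $(i,j,k)$, row $i$ fires at odd steps, while all other rows run standard cycles at even steps. The response of column $j$ to odd steps then depends only on synapses from row $i$. With threshold $\frac12$ it provides the probes. If a slot contains a single visible synapse, two standard cycles with thresholds $k-\frac12$ and $k+\frac12$ decide whether this synapse has weight $k$.

To *search* a home slot, first probe it. If the probe is positive, make up to $\lceil\ell/p\rceil$ draws with $J=\lceil2\ell/c^2\rceil\ge J_0$ rounds each. After each draw, stop if the drawn synapse has weight $k$, and move it back otherwise.

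To read, search all home slots, and move the synapse back once it is found. To write, first read. Then take the synapse to its destination one home slot at a time: search with $d$ pointing towards the destination, and move the isolated synapse from $z+d$ through $z+2d$ to $z+3d$. A command requires at most $2m$ searches. This amounts to $O(m\ell^2/p)$ cycles of length $O(\tau)$, which gives the stated access time.

There are three sources of error in the first $T$ steps. A fault occurs with probability at most $STe^{-\ell}$. Some draw fails to isolate a synapse with probability at most $TS^2e^{-2\ell}$. Some search misses a synapse that is present with probability at most $T(1-p)^{\ell/p}\le Te^{-\ell}$. Each of these terms is at most $\varepsilon/3$.

It remains to count neurons. We use cycles of a fixed integer length $P=O(\tau)$, timed by one spike that circulates in a ring of $P$ neurons. A ring of two neurons supplies the parity. One OR-gate on the long ring can signal any fixed part of the cycle, early enough to compensate for constant delays. We need $O(m)$ such signals, for the bursts, the pauses between them, and the short trains. With $O(m)$ gates that switch these signals on or off we obtain the train of the selected row and the common train of the other rows. Each row chooses between the two with $O(1)$ gates. A binary register sets the effective threshold of the columns through static synapses of weights $-1,-2,-4,\dots$, and $O(1)$ gates per column pass on the response of the selected column.

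The program described above has a fixed number of registers with $O(\ell+\log(n\tau))$ bits. It only resets, copies, increments, decrements, compares and decodes them. Each of these operations has a constant-depth threshold circuit whose number of gates is linear in its number of inputs and outputs. Standard cycles are inserted while the control decides on its next operation. Since $m,\ell\le\tau$, the total number of neurons is $O(n+\tau)$. ∎

### A.3 Proof of Theorem 3.2

Fix a Turing machine with one tape, whose cell $k$ holds a read-only bit $a_k$ and a writable bit that is initially 0. The machine starts at cell 1, reads its inputs one at a time, evaluates the circuit encoded by the bits $a_k$, and emits the outputs. It needs $s^{O(1)}$ steps and only the cells $1,\dots,\mu$, where $\mu=s^{O(1)}$.

We simulate this machine using Appendix A.1 with $m=2$. Thus $B=\Theta(\tau)$, there are four slots, and a short train has $O(1)$ spikes. The control will be a finite automaton with a bounded number of states, which a bounded number of threshold neurons can implement [Minsky, 1967]. Four neurons $u_1,\dots,u_4$ have dynamic synapses. Whenever $u_1$, $u_2$ or $u_3$ has nothing else to do, it runs standard cycles.

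**The clock.** Neuron $u_4$ fires at every second step and has one synapse, with time constant $\tau'=\kappa\tau$, where $\kappa$ is a small constant. Its releases are the *ticks*. Apply (7), (8) and (L) to this synapse with $P_0'=\kappa P_0$ and $B'=2\lfloor\kappa^2\tau\rfloor$. A fault has probability $e^{-\Omega(\tau)}$ per step. We take $\kappa$ so small that $B'+1\le P_0'/2$.

Let $y=t-R$ at a tick. By (7) and (L), the corresponding value at the next tick is at most $B'+\max(0,y+1-P_0')$. At the second tick $y=O(\tau')$. So after $O(1)$ ticks, which the control ignores, we always have $0<y\le B'$. By (7), the interval between consecutive ticks then lies in $[P_0'-B',P_0'+B']$.

By counting $O(1/\kappa)$ ticks, the control measures any duration up to $P_0+4B$ with error $O(\kappa\tau)$. For small $\kappa$ this is below $B/8$, which is accurate enough to time the cycles, bursts and short trains. The clock is independent of all other synapses.

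**The timer.** The control cannot count to $J$. Instead, neuron $u_3$ has $Z=\lceil Jc^{-J}\rceil$ synapses of weight 1, which end on a neuron of their own and wait in slot 1. A *run* of the timer first moves them to slot 2. In each round it then mixes slots 2 and 3, moves slot 2 to slot 1, and probes slot 3. The run ends when slot 3 is empty, and at that point all synapses are back in slot 1.

We give all rounds, of draws and of the timer, the same number of cycles. During a run the spike train of $u_3$ is then fixed, so its synapses are independent. A run ends within $J$ rounds with probability at most $(1-c^J)^Z\le e^{-J}$. It lasts more than $J_1$ rounds with probability at most $Z(1-c)^{J_1}$, which is at most $e^{-J}$ for some $J_1=O(J)$. Each draw repeats its rounds for one run of the timer.

**The tape and the pointer.** Put $W=2\mu+4$. For $1\le k\le\mu$, neuron $u_1$ has a *tape synapse* $k$ of weight $W+2k+a_k$, and neuron $u_2$ has a *pointer synapse* $k$ of weight $W-2k$. All of them end on one neuron $v$. Tape synapse $k$ is kept in slot 1 or slot 4, according to the writable bit of cell $k$. Pointer synapses are kept in slot 1.

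Through static synapses the control can set the effective threshold of $v$ to $\theta-\frac12$, for any

$$\theta\in\{1,\ W-2\}\cup\{2W+g:\ -2\le g\le4\}.$$

For a probe of $u_1$ or $u_2$, the two neurons use different parities, as in Appendix A.2.

Suppose that tape synapse $k$ and pointer synapse $k'$ are alone in slot 2 of their respective neurons. To *compare* them, let $u_1$ and $u_2$ run standard cycles on the same steps, with $\theta=2W+g$. A single release contributes at most $2W-3$. So $v$ responds during burst 2 if and only if the two synapses release at the same step and

$$2(k-k')+a_k\ge g.$$

From the second cycle on, both phases are at most $2G-B$, by Lemma A.1(b). Since $B=\Theta(\tau)$, (6) shows that in each such cycle both synapses release on the first spike of burst 2 with conditional probability $\Omega(1)$. We continue for one run of the timer for each of the seven values of $g$. Except with probability $O(e^{-\Omega(J)})$, the control then learns whether $|k-k'|\le1$. If so, it also learns $k-k'$ and $a_k$.

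**The simulation.** To *fetch* a wanted synapse of $u_1$ or $u_2$, repeat the following *pass* until the synapse is found. For each nonempty home slot, make a draw, move the drawn synapse to slot 2, and examine it. If it is not the wanted one, return it to its home slot.

First fetch pointer synapse 1, which is the only pointer synapse of weight at least $W-2$. Now suppose that the head is at cell $k$ and that pointer synapse $k$ is in slot 2. One step of the machine is simulated as follows.

1. Fetch tape synapse $k$, recognizing it by comparison with the pointer. Its home slot gives the writable bit, and the comparison gives $a_k$. The control now knows the transition of the machine.
2. Return the pointer synapse to slot 1. Fetch the pointer synapse of the next head position, recognizing it by comparison with tape synapse $k$.
3. Move tape synapse $k$ to the home slot of its new bit.

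Input bits are latched by the control. We space them further apart than the bound, obtained below, on the total time that the simulation spends other than waiting for input.

**Choice of parameters.** There are $f=s^{O(1)}$ fetches. By Lemma A.2(b), the probability that one of them takes more than $h=\lceil p^{-1}\ln(3fs)\rceil=s^{O(1)}$ passes before any other error has occurred is at most $1/(3s)$. We therefore need to consider only $O(fh)$ draws, comparisons and timer runs. For a suitable $J=O(\log s)$ with $J\ge J_0$, the probability that any of them goes wrong is at most $1/(3s)$.

With this $J$ we have $Z=s^{O(1)}$. The number of synapses and the number of cycles are thus both $s^{O(1)}$, with exponents that do not depend on $\tau$. The probability of a fault is at most $s^{O(1)}\tau e^{-\Omega(\tau)}$. This is at most $1/(3s)$ if $\tau$ is a sufficiently large multiple of $\ln s$. ∎

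### A.4 Proof of Theorem 3.3

**Lemma A.3** *Let two copies of a dynamic synapse with $1\le\tau_V\le\tau$ receive the same spikes, the same values $C(t)\in[C_0,C_1]$ and the same numbers $U(t)$. The spikes and the values $C(t)$ may depend on the past in any way, provided that $U(t)$ is independent of the past and of their present values. Assume that the initial depletions lie in $[0,V_0+1]$ and differ by at most $\delta$. Then:*

*(a) The outputs ever differ with probability at most $2C_1\tau\delta$.*

*(b) The outputs agree forever with probability at least $e^{-K(1+\tau\delta^2)}$, for a constant $K$.*

**Proof:** We may assume that $\tau=\tau_V$, that the copies start at time 0, and that $D(0)\le D'(0)$. Put $\rho=e^{-1/\tau}$. As long as the outputs agree, $0\le D'(t)-D(t)\le\delta\rho^t$. Let $x(t)$ indicate a spike, and put $g_t=x(t)(V(t)-V'(t))$, so that $0\le g_t\le\delta\rho^t$. The conditional probability $\epsilon_t$ of a first disagreement at time $t$ satisfies

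$$\epsilon_t=x(t)\big(e^{-C(t)V'(t)}-e^{-C(t)V(t)}\big)\ \le\ 1-e^{-C_1g_t}. \tag{12}$$

Since $\sum_t\rho^t\le2\tau$, this proves (a).

For (b), fix a horizon $T$. Let $Q$ be the law obtained by conditioning $U(t)$, at each step $t<T$, on agreement at that step. Its density with respect to the original law is $\prod_{t<T}(1-\epsilon_t)^{-1}$ on the event of agreement before $T$, and 0 elsewhere. By (12) and Jensen's inequality,

$$\Pr[\text{agreement before }T]=\mathbf E_Q\prod_{t<T}(1-\epsilon_t)\ \ge\ \exp\Big(-C_1\,\mathbf E_Q\sum_{t<T}g_t\Big). \tag{13}$$

Divide time into blocks of $\lceil\tau\rceil$ steps. Each release in a block contributes at least $e^{-2}$ to the depletion just after the block. By (4), a block contains at most $e^2(V_0+1)$ releases. Consequently $\sum_t\rho^tr(t)=O(1)$ on every path.

Put $h=V_0/(2\sqrt\tau)$. If $D'(t)\ge V_0+\delta$, then $g_t=0$. We divide the remaining spikes into two classes.

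The first class consists of the spikes with $D'(t)\le V_0-h$. Under $Q$, such a spike causes a common release with conditional probability at least $1-e^{-C_0h}=\Omega(h)$. Hence the expected sum of $\rho^t$ over this class is at most $O(1/h)\cdot\mathbf E_Q\sum_t\rho^tr(t)=O(\sqrt\tau)$.

The second class consists of the spikes with $V_0-h<D'(t)<V_0+\delta$. Between releases, $D'$ is multiplied by $\rho$ at each step. So between two releases it spends at most

$$1+\tau\ln\frac{V_0+\delta}{V_0-h}\ \le\ 1+\frac{2\tau(\delta+h)}{V_0}=O(\sqrt\tau+\tau\delta)$$

steps in this interval. There are $O(1)$ releases per block, so the sum of $\rho^t$ over this class is $O(\sqrt\tau+\tau\delta)$.

Together these bounds give $\mathbf E_Q\sum g_t=O(\delta\sqrt\tau+\tau\delta^2)=O(1+\tau\delta^2)$. Insert this in (13) and let $T\to\infty$. ∎

**A counting principle.** Let $\omega$ denote all the random numbers $U(t)$ and $\xi_v(t)$ of a network that stores $b$ bits. Suppose that to each input and each $\omega$ we assign one of $Y$ possible *descriptions*. Suppose also that, with probability at least $3/4$, all firing after $t_0$ can be reconstructed from $\omega$ and the description. Then a uniformly chosen input can be identified from these data with probability at least $1/4$. For a fixed $\omega$, at most $Y$ inputs can be identified correctly. Hence

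$$b\le\log_2Y+2. \tag{14}$$

We now construct such a description. Divide $[0,V_0+1]$ into $q$ intervals of equal length. By Lemma A.3(b), two copies that start in the same interval agree forever with probability at least $\pi:=e^{-K_1(1+\tau/q^2)}$, for a constant $K_1$. With large constants $K_2$ and $K_3$, put

$$\eta=\Big(\frac{\pi}{K_2S\tau}\Big)^2,\qquad \lambda=\ln\frac{V_0+2}{\eta},\qquad I=\lceil4\lambda/\pi\rceil,\qquad L_1=\lceil\tau\lambda\rceil,\qquad L_0=\lceil K_3\ln(3S)\rceil.$$

Let $t_1=t_0-IL_1$, and divide $[t_1,t_0)$ into $I$ *epochs* of length $L_1$. We regard all neurons as silent at negative times. If two copies agree throughout an epoch, their distance is multiplied by at most $e^{-\lambda}=\eta/(V_0+2)$.

**Step 1: facilitation.** Modify the network so that, from time $t_1$ on, $C(t)$ ignores the spikes before $t_1-L_0$. As long as all releases agree, this changes a release probability at time $t\geq t_1$ by at most $V_0\alpha\tau_Ce^{-(t-t_1+L_0)/\tau_C}$. Sum over synapses and times. If $K_3$ is large, the modified network ever differs from the original with probability at most $1/8$. We work with the modified network from now on.

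**Step 2: short lists of candidate states.** Suppose we know $\omega$ and the firing of all neurons during $[t_1-L_0,t_0]$. We can then simulate any synapse on $[t_1,t_0)$ from any initial depletion.

For each synapse, start at time $t_1$ with the list of all multiples of $\eta$ in $[0,V_0+1]$. It has at most $e^\lambda$ entries. Simulate every entry, using the actual spikes and random numbers of that synapse. If the list has $q+z$ entries at the start of an epoch, with $z\ge1$, choose $\lceil z/2\rceil$ disjoint pairs of entries such that each pair lies in one of the $q$ intervals. This is possible because pairing within intervals leaves at most $q$ entries over. At the end of the epoch, delete one member of each pair whose outputs agreed throughout the epoch. All choices follow a fixed rule.

A deleted entry is within $\eta$ of its surviving partner. Each pair causes a deletion with conditional probability at least $\pi$. So each epoch multiplies the expected excess $z$ by at most $1-\pi/2$. The probability that the list has more than $q$ entries at time $t_0$ is therefore at most $e^{\lambda-\pi I/2}\le e^{-\lambda}\le\eta$.

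**Step 3: the lists follow the true states.** At time $t_1$ the true depletion is within $2\eta$ of an entry. Assume that this holds at the start of some epoch. By Lemma A.3(a), the synapse and that entry agree throughout the epoch, except with probability $4C_1\tau\eta$. They then end within $\eta$ of each other. So after the deletions the true depletion is again within $2\eta$ of an entry.

The description consists of the firing of all neurons during $[t_1-L_0,t_0]$ and, for each synapse, the position of such an entry in its final list. To reconstruct the future, run the network from time $t_0$ with these entries as depletions. The spikes are correct as long as all releases are. By Lemma A.3(a), a given synapse causes the first error with probability at most $4C_1\tau\eta$.

We have $I+1\le6\lambda/\pi$ and $\lambda\le\sqrt{(V_0+2)/\eta}$. The total probability of failure in Steps 2 and 3 is therefore at most

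$$S\eta+4C_1S\tau\eta(I+1)\ \le\ S\eta+\frac{24C_1\sqrt{V_0+2}}{K_2}\ \le\ \frac18$$

if $K_2$ is large. Now (14) gives

$$b\le S\log_2q+N(L_0+IL_1+1)+2.$$

Finally $IL_1=O(\tau\lambda^2/\pi)$ and $\lambda=O(\ln(3S\tau)/\pi)$. So the last two terms are $O(N\tau\ln^2(3S\tau)\,\pi^{-3})$, as required. ∎

### A.5 Proof of Theorem 3.4

Let $K_0$ be an integer at least as large as the constants of Theorems 3.1 and 3.3.

For the upper bounds take $q=\big\lceil\sqrt{4K_0\tau/(\gamma\ln S)}\,\big\rceil$, so that $e^{K_0\tau/q^2}\le S^{\gamma/4}$. The second term in Theorem 3.3 is then at most

$$e^{K_0}S^{1-3\gamma/4}\ln^2(3S^2)=O(S^{1-\gamma/2}).$$

In case (a) we have $\log_2q=\frac12\log_2(\tau/\ln S)+O(1)$. In case (b) we have $q=1$ if $K\ge4K_0/\gamma$.

For the lower bound in (a), apply Theorem 3.1 with

$$n=\Big\lfloor\frac N{2K_0}\Big\rfloor,\qquad \mu=\Big\lceil\frac S{n^2}\Big\rceil,\qquad T=S^{K_0+7},\qquad \varepsilon=\frac12,\qquad m=\Big\lfloor\sqrt{\frac{\tau}{K_0\ell}}\Big\rfloor.$$

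Here $\ell=\Theta(\ln S)$. If $K$ is large, then $n\ge1$, $m\ge2$ and $S\ge K$, and the network has at most $N$ neurons. Since $m,\mu,\ell,\tau\le S$, the access time is at most $K_0S^{K_0+4}$. So $T$ steps suffice to write all cells and then read them all. The network therefore stores $\lfloor S\log_2m\rfloor\ge S$ bits, and $\log_2m=\frac12\log_2(\tau/\ln S)-O(1)$. ∎

### A.6 Proof of Theorem 3.5

Put $L=\lceil\tau\ln(200\Lambda^3S\tau)\rceil$. As description we use the firing of all neurons during $[t_0-L,t_0]$, which takes $N(L+1)$ bits. Simulate the network from time $t_0$ on, with the same random numbers and with all spikes before $t_0-L$ deleted. A random output is generated as the indicator of $U(t)<a(t)$.

Suppose that the simulated firing is correct up to time $t=t_0+i$. By (5), the true and the simulated output of each filter synapse differ by at most $\Lambda e^{-(L+i)/\tau}$ in expected absolute value. If the two inputs to a neuron differ by $y$, its two decisions differ with probability at most $\Lambda|y|$. So a first error occurs at time $t+1$ with probability at most $S\Lambda^3e^{-(L+i)/\tau}$. The sum over $i\ge0$ is at most $1/100$, and (14) gives $b\le N(L+1)+2$.

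For the second claim, let $\vec e_i$ be the $i$-th unit vector, so that $F_n(\vec x,\vec e_i)=1-x_i$. The description does not depend on the input after $t_0$. A party who knows $\vec x$ can therefore send it to a party who knows $i$. Using shared random numbers, the second party then obtains $x_i$ with error probability at most $1/4+1/100<1/3$. Any one-way protocol that does this for all $\vec x$ and $i$ requires messages of $\Omega(n)$ bits [Kremer et al., 1999]. Hence $N(L+1)=\Omega(n)$. ∎
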